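# Sharp Wasserstein Guarantees for Kernelized Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how far a distribution can be from its target in 1- and 2-Wasserstein distance when its kernelized Stein discrepancy is at most $\epsilon$. With the usual corrections for the tails, the answer is $\epsilon^{2/(d+2\nu-2)}$ for Matérn kernels of smoothness $\nu>1$ in dimension $d>6-2\nu$, and $1/\log(1/\epsilon)$ for the inverse multiquadric kernel. The best exponent previously available for Matérn kernels was about $1/(18d)$ in high dimension. For a polynomially tilted Matérn kernel, the target need not be dissipative: a Lipschitz score and a Poincaré inequality suffice. We also give an integral test that characterizes the rates attainable by some kernel. As an application, Stein variational gradient descent with $n$ particles and a suitable kernel attains the optimal Wasserstein rate $n^{-1/d}$ for $d\ge5$, up to a logarithmic factor and on average over time.

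## 1 INTRODUCTION

Much of computational statistics consists of replacing a distribution by a finite sample. For example, a Bayesian analyst may approximate a posterior $P$ with a fast but biased Markov chain, or with a system of interacting particles. The quality of the resulting empirical measure $Q$ must then be assessed, although $P$ is known only up to its normalizing constant. The kernelized Stein discrepancy (KSD) is a standard tool for this task, since it can be computed from the score of $P$ at the sample points (Chwialkowski et al., 2016; Liu et al., 2016; Gorham and Mackey, 2017).

What the analyst ultimately cares about is the error of expectations, which is controlled by the Wasserstein distances $W_q$. Formally, the guarantee that a small KSD provides is the radius

$$\mathcal R_q(\epsilon):=\sup\{W_q(Q,P):\ Q\in\mathcal P_2,\ \mathrm{KSD}(Q)\le\epsilon\},\qquad 0<\epsilon\le1,$$

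where $\mathcal P_2$ is the set of distributions on $\mathbb R^d$ with a finite second moment.

This radius is known to vanish with $\epsilon$ for suitable kernels and dissipative targets. To our knowledge, its order has remained open. The available bound for Matérn kernels is roughly $\epsilon^{1/(18d)}$ in high dimension (Kanagawa et al., 2022; Banerjee et al., 2025). An exact sample of size $n$ has KSD of order $n^{-1/2}$, so this bound certifies an error of about $n^{-1/(36d)}$, whereas the true error is of order $n^{-1/d}$.

In this work, we obtain matching upper and lower bounds on $\mathcal R_q$ for $1\le q\le2$. The main step shows that a distribution with small KSD is Wasserstein-close to one with small relative Fisher information. This step is local, and assumes nothing about the target beyond a Lipschitz score. The results are useful in two settings:

- **Certifying a sample:** A single kernel, chosen without reference to the target, works for every target with a Lipschitz score and a Poincaré inequality. For $d\ge4$, it certifies exact samples at the rate $n^{-1/d}(\log n)^{2/d}$.
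- **Analyzing a sampler:** Guarantees for Stein variational gradient descent (SVGD) are usually proved in KSD. Our bounds convert them into Wasserstein guarantees that are optimal up to a logarithmic factor.

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 states the main theorems. Section 5 outlines the argument and works out examples, Section 6 treats SVGD, and Section 7 concludes. The theorems are proved in Appendix A.

## 2 RELATED WORK

Gorham and Mackey (2017) initiated the study of convergence control by KSDs. They showed that light-tailed kernels can miss mass that escapes to infinity. They also showed that the inverse multiquadric (IMQ) KSD controls the bounded Lipschitz metric, at a logarithmic rate, for distantly dissipative targets. Huggins and Mackey (2018) used tilted kernels, and Barp et al. (2024) obtained weak convergence control under a generalized dissipativity condition. Liu et al. (2026) survey the field.

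The closest work to ours is Kanagawa et al. (2022). They added a linear component to the kernel, proved that the resulting KSD characterizes Wasserstein convergence, and derived polynomial rates for Matérn kernels from Stein factor bounds. Their analysis covers all orders $q$ and general diffusion operators. It requires dissipativity, which they single out as a limitation. We follow them and Gorham and Mackey (2017) in using coercive Stein functions to control tails. For the maximum mean discrepancy, Vayer and Gribonval (2023) studied Hölder comparisons with Wasserstein distances and observed that the exponent cannot exceed $2/d$.

SVGD was introduced by Liu and Wang (2016), and Shi and Mackey (2023) gave its first finite-particle rate. Banerjee et al. (2025) reached the KSD rate $n^{-1/2}$ through the joint entropy of the particles, and converted it into a $W_2$ rate using the bound of Kanagawa et al. (2022). Section 6 reuses their entropy argument and replaces the conversion. Subsequent work treats a regularized algorithm (He et al., 2026) and local convergence of the mean-field flow (Chizat et al., 2026).

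## 3 BACKGROUND

### 3.1 The Kernelized Stein Discrepancy

We write $\mu(f)=\int f\,d\mu$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Throughout, $P$ has density $p=e^{-V}$ on $\mathbb R^d$, and $\nabla V$ is $L$-Lipschitz. The Langevin Stein operator is

$$\mathcal Tg=\operatorname{div}g-\nabla V\cdot g.$$

**Definition of the KSD:** Let $k$ be a positive semidefinite kernel whose derivatives up to order one in each argument are continuous. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS). Following Barp et al. (2024), we set

$$\mathrm{KSD}(Q)=\sup\{Q(\mathcal Tg):\ \|g\|_{\mathcal H^d}\le1,\ (\mathcal Tg)_-\in L^1(Q)\}.$$

In particular, $Q(\mathcal Tg)\le\mathrm{KSD}(Q)\|g\|_{\mathcal H^d}$ whenever $\mathcal Tg$ is bounded below.

**Closed form:** Put $\xi_p(x,y)=\nabla_yk(x,y)-k(x,y)\nabla V(y)$ and $k_p(\cdot,y)=\mathcal T\xi_p(\cdot,y)$. For finitely supported $Q$, we have $\mathrm{KSD}(Q)^2=\iint k_p\,dQ\,dQ$.

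**Stein's identity:** We say that $k$ satisfies Stein's identity if $\mathcal Tg\in L^1(P)$ and $P(\mathcal Tg)=0$ for all $g\in\mathcal H^d$. By integration by parts, this holds when $k$ and its derivatives grow polynomially and $P$ has all moments.

### 3.2 Conditions on the Target

The target satisfies a **Poincaré inequality** if $\mathrm{Var}_P(f)\le C_P\,P(|\nabla f|^2)$ for all locally Lipschitz $f\in L^2(P)$. It is **dissipative** if $x\cdot\nabla V(x)\ge a|x|^2-b$ for some $a,b>0$. The second condition implies the first, and the first implies that all moments are finite (Appendix A.2).

## 4 THE WASSERSTEIN RADIUS OF A KSD BALL

We describe a kernel by its sensitivity to perturbations of wavelength $h$. A **gauge** with exponents $0<m\le\bar m$ is a function $\sigma:(0,1]\to(0,1]$ such that $\sigma(1)=1$ and

$$(h/h')^{\bar m}\le\frac{\sigma(h)}{\sigma(h')}\le(h/h')^m,\qquad 0<h\le h'\le1.\tag{1}$$

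A gauge is an increasing bijection, and we write $\omega=\sigma^{-1}$. Define

$$\lambda(\zeta)=\frac{\langle\zeta\rangle}{\sigma(1/\langle\zeta\rangle)},\qquad \Phi_\sigma(x)=\int\frac{e^{ix\cdot\zeta}}{\lambda(\zeta)^2}\,d\zeta,\qquad k_{\sigma,\beta}(x,y)=\langle x\rangle^\beta\langle y\rangle^\beta\,\Phi_\sigma(x-y).$$

Whenever we use this kernel, we assume that

$$\int_0^1\frac{\sigma(h)^2}{h^{d+1}}\,dh<\infty,\tag{2}$$

so that $\Phi_\sigma$ has two bounded continuous derivatives. The gauge $\sigma(h)=h^m$ gives the Matérn kernel of smoothness $\nu=m+1-d/2$, for which (2) reads $\nu>1$.

### 4.1 Targets with a Poincaré Inequality

For a distribution $\bar Q=uP$ with $\sqrt u$ locally Lipschitz, define the weighted Fisher information

$$J(\bar Q)=4\int\langle x\rangle^2|\nabla\sqrt u|^2\,dP=\int\langle x\rangle^2|\nabla\log u|^2\,d\bar Q.$$

A KSD cannot bound the Fisher information of $Q$ itself, which is infinite for a finite sample. It can do so once the mass of $Q$ has been moved slightly.

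**Theorem 1 (From KSD to Fisher information).** *Let $k=k_{\sigma,\beta}$ with $m\ge2$ and $\beta>3\bar m+2d$, and let $0<\epsilon\le1$. For every $Q\in\mathcal P_2$ with $\mathrm{KSD}(Q)\le\epsilon$, there is $\bar Q\in\mathcal P_2$ such that*

$$W_2^2(Q,\bar Q)+J(\bar Q)\le C\,\omega(\epsilon)^2.$$

*The constant depends only on $d$, $\sigma$, $\beta$, $L$ and $|\nabla V(0)|$.*

The global shape of the target plays no role in this statement. It matters only when passing from $\bar Q$ to $P$.

**Theorem 2 (Sharp radius under a Poincaré inequality).** *Let $k$ be as in Theorem 1, and let $P$ satisfy a Poincaré inequality. There are $c,C>0$ such that, for all $0<\epsilon\le1$,*

$$c\,\omega(\epsilon)\le\mathcal R_1(\epsilon)\le\mathcal R_2(\epsilon)\le C\,\omega(\epsilon).$$

Informally, the radius is the wavelength at which the sensitivity of the kernel falls to $\epsilon$. The lower bound holds for each individual target, so assuming more smoothness or convexity cannot improve the rate.

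### 4.2 Dissipative Targets

For dissipative targets, the tilt may be replaced by the finite-rank kernel

$$k^{\rm lin}_q(x,y)=(1+x\cdot y)\langle x\rangle^{q-2}\langle y\rangle^{q-2}.$$

**Theorem 3 (Sharp radius for existing kernels).** *Let $P$ be dissipative, and let $1\le q\le2$. The following hold for $0<\epsilon\le1$.*

1. *If $k=k_{\sigma,\beta}+k_q^{\rm lin}$ with $m>2$ and $\beta\ge0$, then $\mathcal R_q(\epsilon)\asymp\omega(\epsilon)$.*
2. *If $k(x,y)=\langle x-y\rangle^{-1}+k_q^{\rm lin}(x,y)$, then $\mathcal R_q(\epsilon)\asymp1/\log(e/\epsilon)$.*

For a Matérn gauge, the choice $\beta=q-1$ has the form proposed by Kanagawa et al. (2022). The choice $\beta=0$, $q=2$ has the form used by Banerjee et al. (2025).

### 4.3 The Best Possible Kernel

Condition (2) was introduced to make one particular kernel differentiable. It turns out to constrain every kernel, including those tailored to the target.

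**Theorem 4 (Integral test).** *Let $P$ satisfy a Poincaré inequality, and let $\sigma$ be a gauge. If some kernel satisfying Stein's identity has $\mathcal R_1(\epsilon)=O(\omega(\epsilon))$, then (2) holds. Conversely, if (2) holds and $m\ge2$, then some such kernel has $\mathcal R_2(\epsilon)=O(\omega(\epsilon))$.*

In particular, no kernel attains the Hölder exponent $2/d$, and for $d\ge4$ every smaller exponent is attained.

## 5 DERIVATION OF THE BOUNDS

### 5.1 Outline of the Argument

We cover $\mathbb R^d$ by balls on which $p$ varies by a bounded factor. On each ball, we smooth $Q$ at a scale that depends on its mass there. Balls with little mass are smoothed more, because the KSD sees them less clearly and their mass is cheaper to move.

Two local estimates follow. A Stein function that is nonnegative outside a small ball shows that $Q$ has no holes. Inverting the divergence then shows that $Q$ is nearly proportional to $P$. We construct $\bar Q$ by interpolating the constants of proportionality.

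Both estimates concern integrals of test functions. To pass to $W_2$ without losing a square root, we use a single test function whose Hessian is bounded and whose gradient is as small as the optimal displacement.

### 5.2 Specific Examples

**Matérn kernels:** Here $m=\nu+d/2-1$, so $\omega(\epsilon)=\epsilon^{2/(d+2\nu-2)}$. Theorem 2 covers $\nu=5/2$ in every dimension, and $\nu=3/2$ for $d\ge3$.

**Rough Matérn kernels in low dimension:** If $m<2$, then $d\le3$. For $\beta>6+2d$, the best $W_2$ exponent is then $1/2$. It is attained because the KSD dominates that of the gauge $h^2$. To see that it cannot be improved, take $Q=(1-t)P+t\delta_z$ with $|z|=C\log(1/t)$. The exponential tails of $P$ give $P(B(z,1))\le t/2$, and hence $W_2^2(Q,P)\ge t/2$. Meanwhile, $\mathrm{KSD}(Q)=t\sqrt{k_p(z,z)}\le Ct\langle z\rangle^{\beta+1}$.

**A nearly optimal kernel:** For $d\ge4$, take

$$\sigma_*(h)=h^{d/2}/\log(e/h).$$

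This gauge has exponents $d/2$ and $d/2+1$, and it satisfies (2). Its radius is of order $(\epsilon\log(e/\epsilon))^{2/d}$. For $n$ independent draws from $P$, we have $\mathbb E\,\mathrm{KSD}^2=\mathbb E[k_p(X,X)]/n$. The certified error is therefore $O_{\mathbb P}(n^{-1/d}(\log n)^{2/d})$.

**Targets that are not dissipative:** Theorem 2 applies to every log-concave target with a Lipschitz score. It also applies to $p(x)\propto\exp(-\langle x\rangle-10\cos x_1)$, which has a bounded score and infinitely many modes.

## 6 APPLICATION TO STEIN VARIATIONAL GRADIENT DESCENT

Continuous-time SVGD moves $n$ particles according to

$$\dot x_i=\frac1n\sum_{j=1}^n\xi_p(x_i,x_j).\tag{3}$$

Let $Q_t^n$ be their empirical measure at time $t$.

**Theorem 5 (Wasserstein rate of SVGD).** *Let $P$ be dissipative with $V\in C^2$, and let $k(x,y)=\Phi_\sigma(x-y)+1+x\cdot y$ with $m>2$. Draw the initial particles independently from $\mu_0$, where $\mathrm{KL}(\mu_0\|P)<\infty$. There is $C$ such that, for all $T\ge n\ge1$,*

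$$\frac1T\int_0^T\mathbb E\,W_2^2(Q_t^n,P)\,dt\le C\,\omega(n^{-1/2})^2.$$

The root mean squared error is thus $O(n^{-1/(d+2\nu-2)})$ for Matérn kernels. For the gauge $\sigma_*$ and $d\ge5$, it is $O(n^{-1/d}(\log n)^{2/d})$. No measure with $n$ atoms does better than order $n^{-1/d}$. Indeed, $n$ balls of radius $cn^{-1/d}$ cover at most half of the mass that $P$ gives to the unit cube.

## 7 CONCLUSION

We have identified the Wasserstein radius of a KSD ball for Matérn-type and IMQ kernels, and characterized the rates that any kernel can achieve. Passing through the Fisher information allowed us to replace dissipativity by a Poincaré inequality. The sharp exponent yields a nearly optimal rate for SVGD.

We have not tracked the dependence of the constants on the dimension, and we have not treated $q>2$. The guarantee for SVGD concerns continuous time and averages over the trajectory. Extending it to the last iterate of the discrete algorithm is a natural next step.

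## A PROOFS

### A.1 Notation

The constants $c,C>0$ may change from line to line. They never depend on $Q$, $\epsilon$, $n$, or the index of a ball. We write $B(z,r)$ for an open ball and $B_r=B(0,r)$. The spaces $H^s$ and $H_0^s$ are the usual $L^2$ Sobolev spaces, with $H_0^0=L^2$.

**Kernel norms:** Let $\|g\|_\sigma^2=\int|\hat g|^2\lambda^2$. Up to a constant factor, the RKHS norm of $k_{\sigma,\beta}$ is $\|\langle\cdot\rangle^{-\beta}g\|_\sigma$ (Wendland, 2005, Theorem 10.12). Adding another kernel can only decrease this norm. For $0<r\le1$, condition (1) gives

$$\lambda(\zeta)\le\langle\zeta\rangle^{\bar m+1},\qquad\lambda(\zeta/r)\le r^{-\bar m-1}\lambda(\zeta),\qquad\lambda(\zeta)\le C\lambda(\zeta')\langle\zeta-\zeta'\rangle^{\bar m+1}.\tag{4}$$

The IMQ kernel $\langle x-y\rangle^{-1}$ has spectral density proportional to $|\zeta|^{(1-d)/2}K_{(d-1)/2}(|\zeta|)$, where $K$ is the modified Bessel function (Wendland, 2005, Theorem 8.15). This density is at least $ce^{-2|\zeta|}$, and it integrates $e^{|\zeta|/2}$.

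**A covering:** Put $r(x)=1/(100\langle x\rangle)$. If $|x-y|\le1/4$, then $r(x)/r(y)\in[4/5,5/4]$. Choose a maximal family of disjoint balls $B(x_j,r_j/5)$, where $r_j=r(x_j)$. By maximality, the balls $B(x_j,r_j/2)$ cover $\mathbb R^d$.

Let $D_j=B(x_j,r_j)$, and write $i\sim j$ if $D_i$ meets $D_j$. Comparing volumes shows that each $j$ has boundedly many neighbors, that the balls $B(x_j,6r_j)$ have bounded overlap, and that

$$\sum_j\langle x_j\rangle^{-s}<\infty\qquad\text{for }s>2d.\tag{5}$$

If $i\sim j$, then $|x_i-x_j|\le\frac94r_j$ and $D_i\subset B(x_j,\frac72r_j)$.

Normalizing rescaled copies of a fixed bump gives a partition of unity $\chi_j\in C_c^\infty(D_j)$. It satisfies $\chi_j\ge c$ on $B(x_j,r_j/2)$ and $|\nabla^l\chi_j|\le Cr_j^{-l}$ for $l\le2$. Since $\chi_j\ge0$, Taylor's formula also gives $|\nabla\chi_j|^2\le Cr_j^{-2}\chi_j$.

**Local coordinates:** Let $V_j(y)=V(x_j+r_jy)-V(x_j)$. There is $A$, depending only on $L$ and $|\nabla V(0)|$, such that each $U=V_j$ satisfies

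$$U(0)=0,\qquad|\nabla U|\le A,\qquad\mathrm{Lip}(\nabla U)\le A\qquad\text{on }B_{14}.\tag{6}$$

In particular, $p\asymp p(x_j)$ on $B(x_j,14r_j)$, and $P(\chi_i)\asymp P(D_j)$ for $i\sim j$. We write $\mathcal T_UG=\operatorname{div}G-\nabla U\cdot G$. Given $Q$, we let $\mu_j$ be its image under $x\mapsto(x-x_j)/r_j$, and we put $M_j=\mu_j(B_6)$. Bounded overlap gives $\sum_jM_j\le C$.

### A.2 Preliminary Results

The proofs rely on three known theorems.

**Theorem 6 (Bogovskiĭ; see Galdi, 2011, Section III.3).** *Let $\tau\in\{0,1\}$, and let $\psi\in H_0^\tau(B_5)$ have integral zero. There is $w\in H_0^{\tau+1}(B_5)^d$ with $\operatorname{div}w=\psi$ and $\|w\|_{H^{\tau+1}}\le C_d\|\psi\|_{H^\tau}$.*

For $d=1$, one simply takes a primitive.

**Theorem 7 (Knott–Smith; see Villani, 2003, Theorem 2.12).** *For $\mu,\mu'\in\mathcal P_2$, there are a $W_2$-optimal coupling $X\sim\mu$, $Y\sim\mu'$ and a proper lower semicontinuous convex function $\varphi$ with $X\in\partial\varphi(Y)$ almost surely.*

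**Theorem 8 (Bakry et al., 2008; Bakry et al., 2014, Chapter 4).** *A Poincaré inequality implies $P(e^{c|x|})<\infty$ for some $c>0$, and is preserved by bounded perturbations of $V$. It holds if $V$ is convex. It also holds if $V\in C^2$ and $x\cdot\nabla V\ge c|x|$ outside a ball.*

Mollifying $V$ with an even bump changes $V$ and $\nabla V$ by bounded amounts. Hence every dissipative target with a Lipschitz score satisfies a Poincaré inequality.

### A.3 Auxiliary Results

The first proposition uses the classical proximal map. It contains the comparison of $W_2^2$ with Zolotarev's metric, due to Rio (2009) on the line and to Bołbotowski and Bouchitté (2025) in general. We also need the bounds on the gradient.

**Proposition 1.** *Let $\mu,\mu'\in\mathcal P_2$ and $w=W_2(\mu,\mu')$. There is $f\in C^1$ such that*

$$\mathrm{Lip}(\nabla f)\le2,\qquad\mu(f)-\mu'(f)\ge w^2/2,\qquad\max\{\mu(|\nabla f|^2),\mu'(|\nabla f|^2)\}\le4w^2.$$

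*Proof.* Take $X,Y,\varphi$ from Theorem 7, and let $\Psi$ be the convex conjugate of $\varphi+|\cdot|^2/2$. Then $\nabla\Psi$ is 1-Lipschitz and $\nabla\Psi(X+Y)=Y$.

Put $f(z)=|z|^2-\Psi(2z)$. Its Hessian lies between $-2I$ and $2I$ almost everywhere. At $Z=(X+Y)/2$, we have $\nabla f(Z)=X-Y$. Therefore

$$f(X)-f(Y)=\int_{-1/2}^{1/2}\nabla f\big(Z+t(X-Y)\big)\cdot(X-Y)\,dt\ge|X-Y|^2\int_{-1/2}^{1/2}(1-2|t|)\,dt=\frac{|X-Y|^2}2.$$

Also, $|\nabla f(X)|$ and $|\nabla f(Y)|$ are at most $2|X-Y|$. Taking expectations concludes the proof. ∎

The next result is a weighted variant of the transport-information inequalities of Guillin et al. (2009).

**Proposition 2.** *If $P$ satisfies a Poincaré inequality and $\bar Q\in\mathcal P_2$, then $W_2^2(\bar Q,P)\le CJ(\bar Q)$.*

*Proof.* Write $J=J(\bar Q)$, and let $\|\cdot\|$ be the norm of $L^2(P)$. Decompose $\sqrt u=\alpha+v$, where $\alpha=P(\sqrt u)\le1$. Then $\|v\|\le1$, and the Poincaré inequality gives $\|v\|^2\le CJ$. Applying it also to $\langle x\rangle v\in L^2(P)$ yields

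$$\|\langle x\rangle v\|^2\le2C_P\big(\|\langle x\rangle\nabla v\|^2+\|v\|^2\big)+P(\langle x\rangle^2)\|v\|^2\le CJ.$$

Take $f$ and $w$ from Proposition 1 for $(\bar Q,P)$, normalized so that $P(f)=0$. Then $\|f\|\le Cw$, and

$$|f(x)|\le\int\big(|\nabla f(y)||x-y|+|x-y|^2\big)P(dy)\le C\big(w\langle x\rangle+\langle x\rangle^2\big).$$

Consequently,

$$\frac{w^2}2\le\bar Q(f)=2\alpha P(fv)+P(fv^2)\le C\big(w\|v\|+w\|v\|\|\langle x\rangle v\|+\|\langle x\rangle v\|^2\big)\le C\big(w\sqrt J+J\big).$$

This implies $w^2\le CJ$. ∎

We now prove the two local estimates.

**Proposition 3.** *Let $m\ge2$. There are $h_0\in(0,1)$ and $c,C>0$, depending only on $A$, $d$ and $\sigma$, with the following property. Let $U$ satisfy (6), let $\mu$ be a finite nonnegative measure, and put $M=\mu(B_6)$. Suppose that $0<h\le h_0$ and*

$$|\mu(\mathcal T_UG)|\le M\sigma(h)\|G\|_\sigma\qquad\text{for all }G\in C_c^\infty(B_{14})^d.\tag{7}$$

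*(a) For all $|z|\le3$, we have $\mu(B(z,1/4))\ge cM$.*

*(b) If $F\in C_c^1(B_4)$ has a Lipschitz gradient and $\int Fe^{-U}=0$, then*

$$|\mu(F)|\le CM\big(h\|F\|_{H^1}+h^2\,\mathrm{Lip}(\nabla F)\big).$$

*Proof. A one-sided barrier:* Write $y=x-z$. Let $\phi=\exp(-\Lambda/(100-|y|^2))$ for $|y|<10$ and $\phi=0$ otherwise, and put $G=-y\phi$. On $|y|<10$,

$$\mathcal T_UG=\phi\left(\frac{2\Lambda|y|^2}{(100-|y|^2)^2}-d+y\cdot\nabla U\right).$$

For $\Lambda$ large in terms of $A$ and $d$, the bracket is at least one when $|y|\ge1/4$. Since $B_6\subset B(z,9)$, it follows that

$$\mathcal T_UG\ge c\,\mathbf 1_{B_6}-C\,\mathbf 1_{B(z,1/4)}.$$

Integrating and using (7) gives $cM\le CM\sigma(h)+C\mu(B(z,1/4))$. This proves (a) if $h_0$ is small.

*Smoothing the measure:* Fix an even probability density $\eta\in C_c^\infty(B_1)$, and put $\eta_h=h^{-d}\eta(\cdot/h)$. Let $\rho$ be the restriction of $\mu*\eta_h$ to $B_5$. It is bounded, and $\int\rho\le M$. For $G\in C_c^\infty(B_5)^d$,

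$$\big((\mathcal T_UG)*\eta_h-\mathcal T_U(G*\eta_h)\big)(x)=\int\big(\nabla U(x)-\nabla U(y)\big)\cdot G(y)\,\eta_h(x-y)\,dy.$$

Integrating against $\mu$ and using (7), we obtain

$$\Big|\int\rho\,\mathcal T_UG\Big|\le M\sigma(h)\|G*\eta_h\|_\sigma+Ah\|G\|_{L^2}\|\rho\|_{L^2}.$$

By (1), the ratio $\sigma(h)/\sigma(1/\langle\zeta\rangle)$ is at most $(h\langle\zeta\rangle)^m$ if $h\langle\zeta\rangle\le1$, and at most $\langle h\zeta\rangle^{\bar m}$ otherwise. Since $\hat\eta$ decays rapidly,

$$\sigma(h)\lambda(\zeta)|\hat\eta(h\zeta)|\le Ch^\tau\langle\zeta\rangle^{\tau+1},\qquad\tau\in\{0,1\}.$$

Hence

$$\Big|\int\rho\,\mathcal T_UG\Big|\le C\big(Mh^\tau+h\|\rho\|_{L^2}\big)\|G\|_{H^{\tau+1}}.$$

By density, this extends to $G\in H_0^{\tau+1}(B_5)^d$.

*Inverting the divergence:* Let $F\in H_0^\tau(B_5)$ satisfy $\int Fe^{-U}=0$. Apply Theorem 6 to $\psi=Fe^{-U}$, and put $G=e^Uw$. Then $\mathcal T_UG=F$. By (6), the functions $e^{\pm U}$ are bounded in $W^{2,\infty}(B_5)$. Thus $G\in H_0^{\tau+1}(B_5)^d$, with $\|G\|_{H^{\tau+1}}\le C\|F\|_{H^\tau}$. We conclude that

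$$\Big|\int\rho F\Big|\le C\big(Mh^\tau+h\|\rho\|_{L^2}\big)\|F\|_{H^\tau}.\tag{8}$$

*Combining the two cases:* First take $\tau=0$ and $F=\rho-\bar\rho$, where $\bar\rho\le CM$ is the $e^{-U}$-weighted mean of $\rho$ on $B_5$. Then (8) gives

$$\|\rho\|_{L^2}^2\le CM^2+C\big(M+h\|\rho\|_{L^2}\big)\big(M+\|\rho\|_{L^2}\big).$$

For $h_0$ small, this implies $\|\rho\|_{L^2}\le CM$.

Now take $\tau=1$ and $F$ as in (b). Then (8) gives $|\mu(F*\eta_h)|=|\int\rho F|\le CMh\|F\|_{H^1}$. The function $F-F*\eta_h$ vanishes outside $B_5$. Since $\eta$ is even, it is bounded by $h^2\,\mathrm{Lip}(\nabla F)$. This proves (b). ∎

The following proposition assembles the local estimates.

**Proposition 4.** *Let $m\ge2$ and $Q\in\mathcal P_2$. For each $j$, let $h_j\in(0,1]$ be such that either $h_j=1$, or (7) holds for $(U,\mu,h)=(V_j,\mu_j,h_j)$. Define*

$$u_j=\frac{Q(\chi_j)}{P(\chi_j)},\qquad u=\sum_ju_j\chi_j,\qquad\bar Q=uP.$$

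*Then $\bar Q\in\mathcal P_2$ and*

$$W_2^2(Q,\bar Q)+J(\bar Q)\le C\Sigma,\qquad\Sigma:=\sum_j\langle x_j\rangle^4M_jh_j^2,$$

*where $C$ depends only on $A$, $d$ and $\sigma$.*

*Proof.* The measures $\chi_jQ$ and $u_j\chi_jP$ have equal mass and are supported in $D_j$. Hence $\bar Q\in\mathcal P_2$.

Call $j$ good if $M_j>0$ and $h_j\le h_0$, and bad otherwise. For bad $j$, we have $M_j\le CM_jh_j^2$. For good $j$ and $i\sim j$, Proposition 3(a) at $z=(x_i-x_j)/r_j$ gives $Q(\chi_i)\ge cM_j$. Therefore

$$u\ge cM_j/P(D_j)\quad\text{on }D_j,\text{ for good }j.\tag{9}$$

*Bounding the Fisher information:* For every $j$, the Cauchy–Schwarz inequality gives, on $D_j\cap\{u>0\}$,

$$\frac{|\nabla u|^2}u\le\sum_{i:\,\chi_i>0}u_i\frac{|\nabla\chi_i|^2}{\chi_i}\le\frac{CM_j}{r_j^2P(D_j)}.$$

In particular, $\sqrt u$ is locally Lipschitz.

For good $j$ and $i\sim j$, consider the function

$$P(D_j)\left(\frac{\chi_i}{P(\chi_i)}-\frac{\chi_j}{P(\chi_j)}\right).$$

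It has $P$-mean zero. In the local coordinates of $D_j$, it is supported in $B_4$ and has bounded $C^2$ norm. Proposition 3(b) thus gives $P(D_j)|u_i-u_j|\le CM_jh_j$. Since $\nabla u=\sum_i(u_i-u_j)\nabla\chi_i$, it follows from (9) that

$$\int_{D_j}|\nabla\sqrt u|^2\,dP\le Cr_j^{-2}M_jh_j^2.$$

For bad $j$, the same inequality follows from the Cauchy–Schwarz bound above. Multiplying by $\langle x_j\rangle^2$ and summing gives $J(\bar Q)\le C\Sigma$.

*Bounding the transport cost:* Take $f$ and $w$ from Proposition 1 for $(Q,\bar Q)$. Put

$$f_j=\frac{P(\chi_jf)}{P(\chi_j)},\qquad F_j=\chi_j(f-f_j),\qquad b_j^2=\int_{D_j}|\nabla f|^2\,d(Q+\bar Q).$$

Then $P(F_j)=0$, $\sum_jb_j^2\le Cw^2$, and

$$w^2/2\le Q(f)-\bar Q(f)=\sum_jQ(F_j).$$

We claim that

$$|Q(F_j)|\le C\big(M_j^{1/2}h_jb_j+M_jh_j^2\big).\tag{10}$$

For $x\in D_j$, we have $|f(x)-f_j|\le|\nabla f(x)|+1$. Hence $|Q(F_j)|\le M_j^{1/2}b_j+M_j$, which proves (10) for bad $j$.

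For good $j$, let $a_j^2$ be the Lebesgue average of $|\nabla f|^2$ on $D_j$. By (9), $M_ja_j^2\le Cb_j^2$. The number $f_j$ is an average of $f$ against a density bounded by $C/|D_j|$. The Poincaré–Wirtinger inequality on a ball therefore gives $\|F_j\|_{H^1}\le Ca_j$ in local coordinates. Since $\sup_{D_j}|\nabla f|\le a_j+4r_j$, we also have $\mathrm{Lip}(\nabla F_j)\le C(a_j+1)$ in those coordinates. Proposition 3(b) gives $|Q(F_j)|\le CM_j(h_ja_j+h_j^2)$, which proves (10).

Summing (10) yields $w^2\le C(w\sqrt\Sigma+\Sigma)$, and so $w^2\le C\Sigma$. ∎

The last proposition supplies all the lower bounds, through a dimension count of the kind used in the theory of widths. Let $\Omega=(0,1)^d$, and define $\mathcal S:\mathcal H^d\to L^2(\Omega)$ by $\mathcal Sg=(\mathcal Tg)|_\Omega$. Its singular values $s_1\ge s_2\ge\cdots$ satisfy

$$\sum_is_i^2=\int_\Omega k_p(x,x)\,dx<\infty.\tag{11}$$

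**Proposition 5.** *Let $P\in\mathcal P_2$, and let $k$ satisfy Stein's identity. For every integer $l\ge1$, there is $Q_l\in\mathcal P_2$ with*

$$W_1(Q_l,P)\ge c/l,\qquad\mathrm{KSD}(Q_l)\le s_{\lfloor l^d/2\rfloor+1}.$$

*This singular value is at most $C\sigma(1/l)$ for $k_{\sigma,\beta}$, and at most $Ce^{-cl}$ for the IMQ kernel. Both bounds remain true after adding $k_q^{\rm lin}$.*

*Proof. Constructing the perturbation:* Fix a nonzero $\psi\in C_c^\infty(\Omega)$ with $\int\psi=0$ and $|\psi|\le1$. Split $\Omega$ into $l^d$ equal cubes, and let $\psi_i$ be the translate of $\psi(l\,\cdot)$ supported in the $i$-th cube.

Consider the vectors $\alpha\in[-1,1]^{l^d}$ for which $\phi=\sum_i\alpha_i\psi_i$ is orthogonal to the leading $\lfloor l^d/2\rfloor$ left singular vectors of $\mathcal S$. They form a nonempty polytope. At a vertex, at least $l^d/2$ coordinates equal $\pm1$. For that choice,

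$$c\le\|\phi\|_{L^2}\le1,\qquad\mathrm{Lip}(\phi)\le Cl.$$

Let $Q_l$ have density $p+p_0\phi$, where $p_0=\inf_\Omega p\le1$. Testing against $\phi$ gives $W_1(Q_l,P)\ge c/l$. Stein's identity gives $\mathrm{KSD}(Q_l)=p_0\|\mathcal S^*\phi\|\le s_{\lfloor l^d/2\rfloor+1}$.

*Bounding the singular values:* We have $\|\mathcal Sg\|_{L^2}\le C\|g\|_{H^1(\Omega)}$. By the min-max principle and (1), it suffices to find $O(l^d)$ linear constraints under which $\|g\|_{H^1(\Omega)}$ obeys the stated bound for $\|g\|_{\mathcal H^d}\le1$. Adding $k_q^{\rm lin}$ changes $\mathcal S\mathcal S^*$ by an operator of rank at most $d(d+1)$, which only shifts the indices.

For $k_{\sigma,\beta}$, write $g=\langle\cdot\rangle^\beta g_0$ with $\|g_0\|_\sigma\le C$. Take $\chi\in C_c^\infty((-\pi,\pi)^d)$ equal to one on $\Omega$. By (4), $\lambda|\widehat{\chi g}|\le\kappa*(\lambda|\hat g_0|)$ for a fixed rapidly decreasing $\kappa\ge0$. The Cauchy–Schwarz inequality then gives

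$$\sum_{z\in\mathbb Z^d}\lambda(z)^2|\widehat{\chi g}(z)|^2\le C.$$

If the coefficients with $|z|_\infty<l$ vanish, Parseval's identity yields $\|g\|_{H^1(\Omega)}\le C\sigma(1/l)$.

For the IMQ kernel, the exponential moment of the spectral density gives $|\partial^\gamma g|\le C4^{|\gamma|}|\gamma|!$ for every multi-index $\gamma$. Cover $\Omega$ by a fixed number of sufficiently small cubes. If the Taylor polynomials of degree $l$ vanish at their centers, then $\|g\|_{C^1(\Omega)}\le C2^{-l}$. ∎

### A.4 Proofs of Main Theorems

**Proof of Theorem 1.**

*Localizing the KSD:* Let $G\in C_c^\infty(B_{14})^d$ and $g(x)=r_jG((x-x_j)/r_j)$. Then $Q(\mathcal Tg)=\mu_j(\mathcal T_{V_j}G)$. The second bound in (4) gives $\|g\|_\sigma\le r_j^{-\bar m}\|G\|_\sigma$.

The third bound in (4) and Young's convolution inequality give, for smooth compactly supported $\phi$,

$$\|\phi g\|_\sigma\le C\|\langle\cdot\rangle^{\bar m+1}\hat\phi\|_{L^1}\|g\|_\sigma.$$

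Take $\phi$ to be $\langle\cdot\rangle^{-\beta}$ times a translate of a fixed cutoff equal to one on $B(x_j,1)$. Each of its derivatives is $O(\langle x_j\rangle^{-\beta})$. Thus, for any $\beta\ge0$,

$$|\mu_j(\mathcal T_{V_j}G)|\le t_j\epsilon\|G\|_\sigma,\qquad t_j=C\langle x_j\rangle^{\bar m-\beta}.\tag{12}$$

*Choosing the scales:* If $M_j=0$, put $h_j=1$. Otherwise, put

$$h_j=\min\Big\{1,\ \omega(\epsilon)\max_{s\in\{m,\bar m\}}(t_j/M_j)^{1/s}\Big\}.$$

If $h_j<1$, then (1) gives $\sigma(h_j)\ge(t_j/M_j)\epsilon$, so (7) holds. Moreover,

$$M_jh_j^2\le\omega(\epsilon)^2\max_{s\in\{m,\bar m\}}M_j^{1-2/s}t_j^{2/s}.\tag{13}$$

For $2\le s\le\bar m$, the weighted arithmetic-geometric mean inequality gives

$$\langle x_j\rangle^4M_j^{1-2/s}t_j^{2/s}\le M_j+\langle x_j\rangle^{2\bar m}t_j.$$

The right-hand side has a bounded sum by (5), because $\beta>3\bar m+2d$. Hence $\Sigma\le C\omega(\epsilon)^2$, and Proposition 4 concludes the proof. ∎

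**Proof of Theorem 2.** The upper bound follows from Theorem 1, Proposition 2 and the triangle inequality.

For the lower bound, apply Proposition 5 with $l=\lceil C'/\omega(\epsilon)\rceil$. By (1), $\sigma(1/l)\le(C')^{-m}\epsilon$. For $C'$ large, we thus have $\mathrm{KSD}(Q_l)\le\epsilon$, while $W_1(Q_l,P)\ge c\,\omega(\epsilon)$. ∎

**Proof of Theorem 3.** The lower bounds follow from Proposition 5 in the same way, with $l=\lceil C'\log(e/\epsilon)\rceil$ in the second case.

For the upper bounds, let $\mathrm{KSD}(Q)\le\epsilon$. We use an integer $N\ge4$ and a radius $R\ge1$, both chosen below. Constants may depend on $N$, but not on $R$.

*A Stein function that is bounded below:* Let $\psi$ be smooth, concave and nondecreasing, with $\psi(t)=t$ on $[0,1]$ and $\psi=2$ on $[3,\infty)$. Put

$$\varphi(x)=\langle x\rangle^{q-2}\big(R\,\psi(\langle x\rangle/R)\big)^N,\qquad g(x)=-x\varphi(x).$$

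Since $t\psi'(t)\le\psi(t)$ and $q\le2$, we have $x\cdot\nabla\varphi\le N\varphi$ and $\varphi\le\langle x\rangle^N$. Dissipativity then gives

$$\mathcal Tg\ge(a|x|^2-b-d-N)\varphi\ge\frac a2\langle x\rangle^q\min(\langle x\rangle,R)^N-C.\tag{14}$$

Write $g=g_1+g_2$, where $g_1=-(2R)^Nx\langle x\rangle^{q-2}$. The field $g_1$ has norm $O(R^N)$ in the RKHS of $k_q^{\rm lin}$. The field $g_2$ is smooth and supported in $B_{3R}$, and each of its derivatives is $O(R^{N+1})$.

In both cases, we will deduce from (14) that

$$Q\big(\langle x\rangle^q\min(\langle x\rangle,R)^N\big)\le C.\tag{15}$$

Let $Q'$ be the image of $Q$ under the projection onto $\overline{B_{2R}}$. Then (15) implies

$$W_q^q(Q,Q')\le\int_{|x|>2R}\langle x\rangle^q\,dQ\le CR^{-N},\qquad Q'(\langle x\rangle^N)\le C.\tag{16}$$

*Kernels given by a gauge:* Take $R=\epsilon^{-1/(N+1+d/2)}$. The function $\langle\cdot\rangle^{-\beta}$ has bounded derivatives, so the first bound in (4) gives $\|g\|_{\mathcal H^d}\le CR^{N+1+d/2}=C/\epsilon$. Integrating (14) proves (15).

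We apply Proposition 4 to $Q'$. By (16), its local masses satisfy $\sum_j\langle x_j\rangle^NM_j\le C$. If $|x_j|\le R$, then $Q'=Q$ on $B(x_j,14r_j)$, so (12) holds with $t_j=C\langle x_j\rangle^{\bar m}\ge1$. For these $j$, choose $h_j$ as in the proof of Theorem 1. The maximum in (13) is then attained at $s=m$. For all other $j$, put $h_j=1$. We obtain

$$\Sigma\le C\omega(\epsilon)^2\sum_j\langle x_j\rangle^{4+\bar m-N(1-2/m)}+CR^{4-N}.$$

Since $m>2$, we may fix $N$ so large that the series converges and $(N-4)/(N+1+d/2)\ge2/m$. Then $R^{4-N}\le\epsilon^{2/m}\le\omega(\epsilon)^2$. Propositions 4 and 2 give $W_2(Q',P)\le C\omega(\epsilon)$. Finally, (16) gives $W_q(Q,Q')\le C\omega(\epsilon)^{2/q}\le C\omega(\epsilon)$.

*The IMQ kernel, tail bound:* Take $N=d+8$ and $R=1+\frac12\log(1/\epsilon)$. If $\hat G$ is supported in $B_R$, the lower bound on the spectral density gives

$$\epsilon\|G\|_{\mathcal H^d}\le C\epsilon e^R\|G\|_{L^2}\le Ce^{-R}\|G\|_{L^2}.\tag{17}$$

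Let $\theta$ be a real Schwartz function with integral one, whose Fourier transform is constant near zero and supported in $B_{1/2}$. Put $E=g_2-g_2*\big(R^d\theta(R\,\cdot)\big)$.

The transform $\hat E$ vanishes on $B_{cR}$. Also, $|\hat g_2|+|\nabla\hat g_2|\le C_sR^{N+2+d}\langle\zeta\rangle^{-s}$ for every $s$. Fourier inversion therefore gives $\langle x\rangle|E|+|\nabla E|\le C$, and so $|\mathcal TE|\le C$. Thus $g-E$ also satisfies the final bound in (14). By (17), $\epsilon\|g-E\|_{\mathcal H^d}\le C$. This proves (15).

*The IMQ kernel, smoothing:* Let $\kappa$ be the probability density proportional to $\theta^2*\langle\cdot\rangle^{-N-d-1}$. Its Fourier transform is supported in $B_1$, and

$$0<\kappa\le C\langle\cdot\rangle^{-N-d-1},\qquad|\nabla\kappa|\le C\kappa.$$

Put $\kappa_R=R^d\kappa(R\,\cdot)$, and let $\tilde Q$ have density $\rho=Q'*\kappa_R$. Then $W_2(Q',\tilde Q)\le C/R$ and $\tilde Q(\langle x\rangle^N)\le C$. Decompose $\nabla\rho+\rho\nabla V=I_1+I_2$, where

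$$I_1(x)=\int\big(\nabla\kappa_R(x-y)+\kappa_R(x-y)\nabla V(y)\big)Q'(dy),$$

$$I_2(x)=\int\big(\nabla V(x)-\nabla V(y)\big)\kappa_R(x-y)\,Q'(dy).$$

By the Cauchy–Schwarz inequality,

$$\int\langle x\rangle^2\frac{|I_2|^2}\rho\le L^2\iint\langle x\rangle^2|x-y|^2\kappa_R(x-y)\,Q'(dy)\,dx\le\frac C{R^2}.$$

For a unit vector $v$, we have $v\cdot I_1(x)=Q'(\mathcal TG)$ with $G=-v\kappa_R(x-\cdot)$. The function $\mathcal TG$ is bounded, and $|\mathcal TG(y)|\le CR^{d+1}\langle y\rangle$ uniformly in $x$. Bounding $Q(\mathcal TG)$ by (17), and $(Q'-Q)(\mathcal TG)$ by (16), gives

$$|I_1|\le Ce^{-R}R^{d/2}+CR^{d+1-N}\le CR^{-7}.$$

Since $Q'$ is supported in $\overline{B_{2R}}$, we also have $|I_1|\le CR\rho$. Hence

$$\frac{|I_1|^2}\rho\le\frac{(CR\rho)^{3/2}(CR^{-7})^{1/2}}\rho\le\frac{C\sqrt\rho}{R^2}.$$

The moment bound on $\tilde Q$ and the Cauchy–Schwarz inequality give $\int\langle x\rangle^2\sqrt\rho\le C$. Therefore

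$$J(\tilde Q)=\int\langle x\rangle^2\frac{|I_1+I_2|^2}\rho\le\frac C{R^2}.$$

Proposition 2, the bound (16) and the triangle inequality give $W_q(Q,P)\le C/R$. ∎

**Proof of Theorem 4.** The converse is Theorem 2. For the first claim, suppose that $\mathcal R_1(\epsilon)\le C\omega(\epsilon)$ for small $\epsilon$. Proposition 5 and (1) give $\sigma(1/l)\le Cs_{\lfloor l^d/2\rfloor+1}$ for all $l\ge l_0$. Since the singular values are nonincreasing, (11) yields

$$\sum_{l\ge l_0}l^{d-1}\sigma(1/l)^2\le C\sum_{l\ge1}\big(l^d-(l-1)^d\big)s^2_{\lfloor l^d/2\rfloor+1}\le C\sum_{i\ge1}s^2_{\lfloor i/2\rfloor+1}<\infty.$$

Convergence of the series on the left is equivalent to (2). ∎

**Proof of Theorem 5.** The first two steps follow the entropy argument of Banerjee et al. (2025). We include them to cover our kernels.

*Existence of the flow:* The vector field $b=(b_1,\dots,b_n)$ in (3) is $C^1$. For the empirical measure $Q$, put

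$$g_V=\int k(\cdot,y)\nabla V(y)\,Q(dy),\qquad g_0=\int\nabla_yk(\cdot,y)\,Q(dy).$$

Then $b_i=(g_0-g_V)(x_i)$, and the reproducing property gives

$$\frac d{dt}Q(V)=\langle g_V,g_0-g_V\rangle_{\mathcal H^d}\le\frac{\|g_0\|_{\mathcal H^d}^2}4\le\frac{d-\Delta\Phi_\sigma(0)}4.$$

Since $V$ is coercive, the flow $\Theta_t$ exists for all $t\ge0$. It is injective and $C^1$.

*Bounding the KSD:* Let $\mathcal D=\sum_i\big(\operatorname{div}_{x_i}b_i-\nabla V(x_i)\cdot b_i\big)$. Differentiating (3) gives

$$\mathcal D=n\,\mathrm{KSD}(Q)^2+\frac1n\sum_i(\operatorname{div}_y\xi_p)(x_i,x_i),$$

and $|(\operatorname{div}_y\xi_p)(x,x)|\le C\langle x\rangle^2$. Testing with $g(x)=-x$ and using dissipativity gives

$$Q(\langle x\rangle^2)\le C(1+\mathrm{KSD}(Q)).\tag{18}$$

Hence $\mathcal D\ge\frac n2\mathrm{KSD}(Q)^2-C$. By Liouville's formula and a change of variables,

$$\mathbb E_{P^{\otimes n}}\exp\int_0^T\mathcal D\circ\Theta_t\,dt=\int(p^{\otimes n}\circ\Theta_T)\det\nabla\Theta_T\le1.$$

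The variational formula for relative entropy therefore gives $\mathbb E_{\mu_0^{\otimes n}}\int_0^T\mathcal D\circ\Theta_t\,dt\le n\,\mathrm{KL}(\mu_0\|P)$. For $T\ge n$, it follows that

$$\frac1T\int_0^T\mathbb E\,\mathrm{KSD}(Q_t^n)^2\,dt\le\frac Cn.\tag{19}$$

*Converting to Wasserstein distance:* Put $\epsilon=n^{-1/2}$. We claim that every finitely supported $Q$ satisfies

$$W_2^2(Q,P)\le C\,\omega(\epsilon)^2\big(1+\mathrm{KSD}(Q)/\epsilon\big).$$

If $\mathrm{KSD}(Q)\le1$, this follows from Theorem 3, because (1) gives $\omega(\epsilon')^2\le\omega(\epsilon)^2\epsilon'/\epsilon$ for $\epsilon\le\epsilon'\le1$. If $\mathrm{KSD}(Q)>1$, it follows from (18) and $\omega(\epsilon)^2\ge\epsilon$. Averaging the claim over time and over the initialization, and applying (19) with the Cauchy–Schwarz inequality, proves the theorem. ∎
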